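\documentclass[12pt,twoside]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\stm}[2]{\medskip\noindent\textbf{#1}. {\itshape #2}\medskip}
\newcommand{\pf}{\noindent\textit{Proof}. }
\newcommand{\qedbox}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
{\LARGE Generalized Gibbs Ensembles of the\bigskip\\ Two-Dimensional Toda Lattice}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace*{1cm}
\noindent\textbf{Abstract}. We consider the semi-discrete Toda lattice in two space dimensions on an $N\times N$ torus. Its conserved quantities are encoded in a convex function $\sigma_N$, the surface tension of the spectral curve. We prove that in thermal equilibrium $\sigma_N$ satisfies a large deviation principle of speed $N^2$, with entropy $\int[1+\log(\det D^2\sigma-\pi^2)]$. This yields the generalized free energy for every bounded continuous potential. For smooth potentials of compact support the variational problem is solved by a thermodynamic Bethe ansatz equation, which turns out to be a local elliptic equation in two variables. It has exactly one solution with the appropriate boundary behavior, and this solution determines the free energy and the limiting density of states.

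\section{Introduction}
\label{sec1}

An integrable many-body system has far more stationary states than the thermal ones. Its generalized Gibbs ensembles (GGE) are labelled by a function, the potential $V$, and the first task is to compute the free energy as a functional of $V$. For the Toda chain this was accomplished by Spohn \cite{S20}. Starting from the Dumitriu-Edelman matrix model, he arrived at
\begin{equation}\label{1.1}
V(x)-2\int\dd y\,\log|x-y|\,\varrho(y)+\log\varrho(x)=\lambda ,
\end{equation}
a classical version of the thermodynamic Bethe ansatz (TBA). Both the free energy and the density of states (DOS) of the Lax matrix follow from \eqref{1.1}. A large deviation principle was then proved in \cite{GM22}. Its rate function was made explicit in \cite{GGKL} by separation of variables, confirming a phase space count of Doyon \cite{D19}. The Ablowitz-Ladik lattice has been treated along similar lines \cite{GrM23}, and for the Toda chain even a hydrodynamic limit is now available \cite{AN26}.

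All these results concern one space dimension. In his conclusions Spohn raises the question whether the Toda chain is an instance of a more general structure. A severe test is an integrable system in two space dimensions. There the picture behind \eqref{1.1}, quasi-particles on a line which scatter in pairs, is no longer available. We are not aware of a computation of the generalized free energy for any such system.

In this article we carry out the computation for the semi-discrete two-dimensional Toda lattice. Its Lax operator is the Kasteleyn matrix of a honeycomb dimer model, and the conserved quantities form a convex function $\sigma_N$ on a triangle. The action variables are the atoms of the Monge-Amp\`ere measure of $\sigma_N$. This leads to a large deviation principle with an explicit rate function, Theorem 2.1, and hence to the free energy for bounded continuous $V$. After a partial Legendre transform the Euler-Lagrange equation becomes
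\begin{equation}\label{1.2}
\partial_X^2\big(V+\pi^2n+\log n\big)+\partial_t^2n=0,\qquad X\in\RR,\quad 0<t<1 .
\end{equation}
Here $X$ is a spectral parameter and $t$ labels a continuum of species. Thus \eqref{1.1} survives, with the logarithmic kernel replaced by the operator $\pi^2+\partial_X^{-2}\partial_t^2$. For smooth $V$ of compact support, Theorem 2.2 states that \eqref{1.2} is well posed and determines the free energy and the DOS.

We rely on the description of dimer spectral curves by Kenyon, Okounkov, and Sheffield \cite{KOS,KO}. The Poisson structure is the one of Goncharov and Kenyon \cite{GK}. That the spectral divisor provides canonical coordinates is a theorem of George and Inchiostro \cite{GI}. We include a short direct proof, since we need it on non-generic leaves and with the precise constant. Counting phase space volume in separated variables is the strategy of \cite{GGKL}. The link between rate functions and sum rules goes back to \cite{GNR}, and without the $\pi^2$ our entropy is familiar from toric geometry \cite{Do02}.

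In thermal equilibrium, $\sigma_N$ is also the quenched surface tension of a positive density of non-intersecting log-gamma polymers \cite{Se12}. Such line lattices have been studied by replicas \cite{EK01} and numerically \cite{MSK}, and a related dimer model with Gamma weights is analyzed in \cite{DVP}. Theorem 2.1 gives the large deviations of this surface tension, jointly in all slopes.

\section{Toda lattice, conservation laws, and GGE}
\label{sec2}

To each site $x\in(\mathbb{Z}/N\mathbb{Z})^2$, $N\geq3$, we attach a stretch $r_x\in\RR$ and set $a_x=\ee^{-r_x}$. With the shifts $(S_kf)(x)=f(x+e_k)$, $k=1,2$, and an auxiliary field $b$, the equations of motion are
\begin{equation}\label{2.1}
\dot r=(1-S_2)b,\qquad (S_2-S_1)b=(1-S_1)a .
\end{equation}
Eliminating $b$ yields
\[
\dot r_{x+e_2}-\dot r_{x+e_1}=a_{x+e_1+e_2}-a_{x+e_1}-a_{x+e_2}+a_x ,
\]
the two-dimensional Toda equation with one derivative discretized, see \cite{Sm12}.

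Let $\bar a_j$ be the average of $a$ over the diagonal $x_1+x_2=j \bmod N$. The second equation of \eqref{2.1} is solvable if all $\bar a_j$ are equal, and then $\dot r$ is determined up to an infinitesimal gauge transformation, $r_x\mapsto r_x+\gamma_{x_1+x_2}$ with $\sum_j\gamma_j=0$. Each gauge orbit contains exactly one point with equal $\bar a_j$. There the energy $\sum_xa_x$ takes its minimum $N^2G$, where
\begin{equation}\label{2.2}
G=\prod_{j=1}^N(\bar a_j)^{1/N}.
\end{equation}
On the space of orbits \eqref{2.1} is a hamiltonian system, with hamiltonian $N^2G$ and the constant skew Poisson matrix
\begin{equation}\label{2.3}
J=(1-S_1)(1-S_2)(S_2-S_1)^{-1}.
\end{equation}
We set $J=0$ on the Fourier modes with $S_1=S_2$.

The Lax operator is
\begin{equation}\label{2.4}
L=a+S_1+S_2 .
\end{equation}
We write $L(z,w)$ for its restriction to functions on $\mathbb{Z}^2$ with $S_1^N\psi=z\psi$ and $S_2^N\psi=w\psi$. It is conjugate to $a+z^{1/N}S_1+w^{1/N}S_2$ acting on periodic functions. From \eqref{2.1} one obtains $\dot L=(S_1+b_{\,\cdot+e_2})L-L(S_1+b)$. Hence $\mathcal{D}(z,w)=\det L(z,w)$, a gauge invariant polynomial of degree $N$, is conserved. We pass to its Ronkin function and the Legendre transform thereof,
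\begin{align}
R_N(X,Y)&=\frac1{N^2}\int_{[0,2\pi]^2}\frac{\dd\vartheta\,\dd\vartheta'}{(2\pi)^2}\,\log\big|\mathcal{D}(\ee^{NX+\mathrm{i}\vartheta},\ee^{NY+\mathrm{i}\vartheta'})\big| ,\label{2.5}\\
\sigma_N(s,t)&=\sup_{X,Y}\big(sX+tY-R_N(X,Y)\big).\label{2.6}
\end{align}
In dimer language $R_N$ is the free energy and $\sigma_N$ the surface tension. The latter is defined on the triangle
\[
\Delta=\{(s,t):\ s\geq0,\ t\geq0,\ \rho\geq0\},\qquad \rho=1-s-t .
\]
As shown in Section \ref{sec3}, $\sigma_N$ belongs to
\[
\cK=\{\sigma:\Delta\to\RR\ \text{continuous and convex},\ \ \sigma|_{\rho=0}=0,\ \ \det D^2\sigma\geq\pi^2\ \text{a.e.}\}.
\]
We equip $\cK$ with the topology of locally uniform convergence in the interior $\Delta^\circ$.

For $\sigma\in\cK$ we define a function $u$ and a measure $\nu_\sigma$ on the strip $\RR\times[0,1]$ by
\begin{equation}\label{2.7}
u(X,t)=\max_{0\leq s\leq1-t}\big(-\rho X-\sigma(s,t)\big),\qquad \int V\dd\nu_\sigma=\int_\Delta\dd s\,\dd t\,V(\partial_s\sigma,t).
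\end{equation}
Then $\nu_\sigma=u_{XX}$. For $\sigma=\sigma_N$ the function $u$ is a sum of Lyapunov exponents, see \eqref{4.5}, so this identity is a Thouless formula. We call $\nu_\sigma$ the DOS.

The GGE with pressure $P>0$ and bounded continuous potential $V$ on $\RR\times[0,1]$ is
\begin{equation}\label{2.8}
\frac1{Z_N(V,P)}\exp\Big[-N^2\int V\dd\nu_{\sigma_N}\Big]\,\mathbb{M}_N(\dd r),\qquad
\mathbb{M}_N(\dd r)=\prod_x\ee^{-a_x-Pr_x}\dd r_x .
\end{equation}
Its image on the space of orbits is Lebesgue measure times a function of conserved quantities, and thus stationary. Thermal equilibrium is $V=0$, in which case the $a_x$ are independent Gamma variables. The temperature has been scaled to $1$. Our goal is the free energy
\[
F(V,P)=-\lim_{N\to\infty}N^{-2}\log Z_N(V,P).
\]

We introduce the compression, the energy, and the entropy of $\sigma\in\cK$ as
\begin{gather}
\ell(\sigma)=-\sigma(0,0),\qquad \en(\sigma)=\sup_{X\in\RR}\,2\pi\ee^X\int_0^1\dd t\,u(X,t)\sin\pi t,\label{2.9}\\
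\mathsf{S}(\sigma)=\int_\Delta\dd s\,\dd t\,\big[1+\log(\det D^2\sigma-\pi^2)\big].\label{2.10}
\end{gather}
Here $\en\in(0,\infty]$ and $\mathsf{S}\in[-\infty,\infty)$. We set $\cF_P=\en-P\ell-\mathsf{S}$.

\stm{Theorem 2.1}{Let $P>0$. The functional $\cF_P$ has compact sublevel sets, and for every Borel set $\mathcal{A}\subset\cK$
\begin{align*}
-\inf_{\mathcal{A}^\circ}\cF_P&\leq\liminf_{N\to\infty}N^{-2}\log\mathbb{M}_N(\sigma_N\in\mathcal{A})\\
&\leq\limsup_{N\to\infty}N^{-2}\log\mathbb{M}_N(\sigma_N\in\mathcal{A})\leq-\inf_{\overline{\mathcal{A}}}\cF_P .
\end{align*}
For every bounded continuous $V$ the free energy exists and equals
\begin{equation}\label{2.11}
F(V,P)=\min_{\sigma\in\cK}\Big(\cF_P(\sigma)+\int V\dd\nu_\sigma\Big).
\end{equation}}

To solve \eqref{2.11} we use the short hands
\[
\tau=t(1-t),\qquad n_\infty(X,t)=\pi^{-1}\ee^X\sin\pi t .
\]
A smooth solution $n$ of \eqref{1.2} on the open strip is called \textit{admissible} if, for some constant $K$,
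\begin{equation}\label{2.12}
|n-n_\infty|\leq K\tau,\qquad n\geq\frac{\tau}{K(1+X^2)} .
\end{equation}

\stm{Theorem 2.2}{Let $V$ be smooth with compact support in $\RR\times[0,1]$ and let $P>0$.\smallskip\\
(i) The TBA equation \eqref{1.2} has exactly one admissible solution $n$.\smallskip\\
(ii) The function
\begin{equation}\label{2.13}
\Lambda(X)=\int_0^1\dd t\,(1-t)\big(V+\pi^2n+\log n\big)
\end{equation}
is strictly convex, and
\begin{equation}\label{2.14}
F(V,P)=\min_{X\in\RR}\big(\Lambda(X)-PX\big).
\end{equation}
(iii) Let $X_*$ be the minimizer in \eqref{2.14}. The linear problem
\begin{equation}\label{2.15}
(\pi^2+n^{-1})u_{XX}+u_{tt}=0,\qquad u(X,0)=(X_*-X)_+,\quad u(X,1)=0,
\end{equation}
has exactly one solution, continuous on the closed strip, for which $u-(1-t)(X_*-X)_+$ is bounded and tends to $0$ uniformly as $X\to\infty$. It corresponds through \eqref{2.7} to the unique minimizer $\sigma^*$ in \eqref{2.11}, and $\det D^2\sigma^*=\pi^2+1/n(\partial_s\sigma^*,t)$. Under the GGE, $\sigma_N\to\sigma^*$ and $\nu_{\sigma_N}\to u_{XX}\,\dd X\dd t$ in probability, exponentially fast in $N^2$.}

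These two theorems are our \textbf{main result}. As for the chain, a single solution of the TBA equation serves all pressures, and the DOS is obtained from a linear equation. By \eqref{2.14}, $F$ is differentiable in $P$, so the average stretch converges to $\partial_PF=-X_*$.

\section{Harnack curves, phase space volume}
\label{sec3}

$L$ is the Kasteleyn matrix of the honeycomb lattice with weights $a_x,1,1$ on the three edges at a white vertex. The amoeba is the image of the curve $\{\mathcal{D}=0\}$ under $(z,w)\mapsto(\log|z|,\log|w|)$, and the boundary points are the intersections of the curve with the three coordinate lines of $\mathbb{P}^2$. We set $g=(N-1)(N-2)/2$ and use the following facts, valid for arbitrary positive edge weights.

\medskip\noindent
(H1) \cite{KOS}, \cite[Section 2.2, Theorem 1]{KO}. The curve is a Harnack curve. It has $g$ compact real ovals, some of which may be shrunk to isolated nodes, and no other singularities. The ovals bound the holes of the amoeba and are labelled by the integers $k,l\geq1$ with $k+l\leq N-1$. After scaling the amoeba by $1/N$, its area is $\pi^2/2$ and $\det D^2R_N=\pi^{-2}$ in its interior. On each component of the complement $\nabla R_N$ is a constant in $\Delta\cap N^{-1}\mathbb{Z}^2$, equal to $(k,l)/N$ on the hole $(k,l)$.

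\smallskip\noindent
(H2) \cite[Theorems 1 and 3]{KO}. On a smooth curve the null vector $\psi$ of $L(z,w)$ is unique up to a factor. Off the boundary its component $\psi(0)$ has exactly $g$ zeros $(z_i,w_i)$. They are simple and there is one on each oval. The map from edge weights modulo gauge to the Harnack curve, an ordering of its boundary points, and one point on each oval is a bijection.

\smallskip\noindent
(H3) \cite[Sections 1.1 and 4]{KO}. For fixed boundary points, distinct or not, the areas $A_{kl}$ of the holes of the unscaled amoeba define a bijection from Harnack curves onto $[0,\infty)^g$.

\medskip
(In \cite{KO} the left null vector is used. Transposition followed by $x\mapsto-x$ exchanges the two conventions.)

Let $\MA(\sigma)$ denote the Monge-Amp\`ere measure on $\Delta^\circ$. It assigns to a set the area of its image under the subdifferential of $\sigma$, and its absolutely continuous part has density $\det D^2\sigma$. By (H1),
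\begin{equation}\label{3.1}
\MA(\sigma_N)=\pi^2\,\dd s\,\dd t+m_N,\qquad m_N=N^{-2}\sum_{k,l}A_{kl}\,\delta_{(k,l)/N}.
\end{equation}

On the coordinate lines $\mathcal{D}$ factorizes. Its part of top degree is a product of $N$ equal factors $z\pm w$, so $\sigma_N=0$ for $\rho=0$. Furthermore $R_N(X,-\infty)=N^{-1}\sum_j\max(X,\ell_j)$, where $\ell_j$ is the average of $\log a$ over the $j$-th row. Hence $\sigma_N(\cdot,0)$ is piecewise linear on the grid $N^{-1}\mathbb{Z}$, its slopes being the $\ell_j$ in increasing order. The same holds for $\sigma_N(0,\cdot)$ and the columns. In particular $\sigma_N\in\cK$ and $\ell(\sigma_N)=-N^{-2}\sum_xr_x$.

Let $\xi_1,\xi_2$ be the eigenvalues of $S_1,S_2$ on a Fourier mode. We split orthogonally
\[
\RR^{N^2}=\cE_{\mathrm{c}}\oplus\cE_{\mathrm{g}}\oplus\cE .
\]
The space $\cE_{\mathrm{c}}$ is spanned by the $2N-1$ modes with $\xi_1=1$ or $\xi_2=1$. It carries the row and column averages, which are the Casimirs. The space $\cE_{\mathrm{g}}$ is spanned by the $N-1$ modes with $\xi_1=\xi_2\neq1$, the gauge directions. The remaining $2g$ modes span $\cE$, the range of $J$.

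\stm{Proposition 3.1}{For every $c\in\cE_{\mathrm{c}}$, the image of the Euclidean volume on $c+\cE$ under $r\mapsto(A_{kl})$ is $N^{(N-2)/2}$ times Lebesgue measure on $(0,\infty)^g$.}

\pf The edges of the second and third type form $N$ disjoint cycles. Their weights can be gauged to $1$ precisely when the alternating product along each cycle equals $1$, and the gauge freedom left over is $\cE_{\mathrm{g}}$. Hence $c+\cE$ is the set of all edge weights, modulo gauge, with prescribed ordered boundary points \cite[Section 3.1]{KO}. By (H2) and (H3) it contains smooth curves. The singular ones lie in the zero set of the discriminant, a null set, which we discard.

In the Appendix we show that $\log|z_i|,\log|w_i|$ are canonical coordinates for $J$. Therefore the Euclidean volume equals $|\det J|_{\cE}|^{1/2}\,|\Omega|$ with
\[
\Omega=\bigwedge_{i=1}^g\dd\log|z_i|\wedge\dd\log|w_i| ,
\]
and $\Omega$ vanishes nowhere. Each of the factors $|1-\xi_1|$, $|1-\xi_2|$, $|\xi_2-\xi_1|$ has product $N^{N-2}$ over the modes of $\cE$. Thus $|\det J|_{\cE}|=N^{N-2}$.

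By (H2), $c+\cE$ is a bundle over the smooth curves whose fiber is the product of the ovals. The integral of $\dd\log|z_i|\wedge\dd\log|w_i|$ along the $i$-th oval is, up to sign, the differential of the enclosed area. Hence the fiber integral of $\Omega$ is $\pm\bigwedge\dd A_{kl}$. Since the fiber is connected, the same holds for the absolute values. Now apply (H3).\qedbox

\section{Partial Legendre transform, energy}
\label{sec4}

We fix $\sigma\in\cK$ and denote its Legendre transform by $R$. The function $u$ of \eqref{2.7} is continuous, nonnegative, convex in $X$, and concave in $t$. It satisfies $-(1-t)\leq u_X\leq0$ and
\[
u(X,1)=0,\qquad u_0(X):=u(X,0)=\int_0^1\dd s\,\big(\partial_s\sigma(s,0)-X\big)_+ .
\]
The difference $\tilde u=u-(1-t)u_0$ is nonnegative and bounded, and it vanishes at $t=0,1$. We set $m=\MA(\sigma)-\pi^2\dd s\,\dd t\geq0$ and $m^\circ=\det D^2\sigma-\pi^2$.

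As is classical, the transform \eqref{2.7} linearizes the Monge-Amp\`ere equation. We need a version for measures.

\stm{Lemma 4.1}{The image of $\dd s\,\dd t$ under $\nabla\sigma$ is $\pi^{-2}(1-\chi)\dd X\dd Y$ with $0\leq\chi\leq1$. On $\Delta^\circ$, $m$ is the image of $\chi\,\dd X\dd Y$ under $\nabla R$. On the open strip, $u_{XX}=\nu_\sigma$ and
\[
\mu:=-u_{tt}-\pi^2u_{XX}
\]
is the image of $\chi\,\dd X\dd Y$ under $(X,\partial_YR)$. Moreover $\mu\geq\mu^\circ$, where $\mu^\circ$ is the image of $m^\circ\dd s\,\dd t$ under $(\partial_s\sigma,t)$.}

\pf For a Borel set $B\subset\RR^2$ let $E$ be the set of points at which $\nabla\sigma$ exists and lies in $B$. Then $\pi^2|E|\leq\MA(\sigma)(E)\leq|B|$, which defines $\chi$. Since $R$ is differentiable a.e., it follows that $\nabla R(\nabla\sigma(p))=p$ for a.e.\ $p$. Thus $\nabla R$ maps $(1-\chi)\dd X\dd Y$ to $\pi^2\dd s\,\dd t$, while it maps $\dd X\dd Y$ to $\MA(\sigma)$.

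For fixed $t$, $u+(1-t)X$ is the Legendre transform of $\sigma(\cdot,t)$. For fixed $X$, its negative is the Legendre transform of $R(X,\cdot)$. In one variable, the second derivative of a Legendre transform is the image of Lebesgue measure under the derivative of the original function. Hence $u_{XX}=\nu_\sigma$, and under $(X,\partial_YR)$ the measures $\pi^2\nu_\sigma$ and $-u_{tt}$ are the images of $(1-\chi)\dd X\dd Y$ and $\dd X\dd Y$. Finally, if $\nabla R(X,Y)$ is a point $p$ at which $\sigma$ is differentiable, then $(X,Y)=\nabla\sigma(p)$. These points carry $m^\circ\dd s\,\dd t$, which gives $\mu\geq\mu^\circ$.\qedbox

For $\sigma=\sigma_N$, $\chi$ is the indicator function of the complement of the scaled amoeba.

\stm{Lemma 4.2}{Let $f(X)=\int_0^1\dd t\,u\sin\pi t$. As $X\to\infty$, $2\pi\ee^Xf(X)$ increases to
\begin{equation}\label{4.1}
\en(\sigma)=\int_0^1\dd s\,\ee^{\partial_s\sigma(s,0)}+\int n_\infty\dd\mu .
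\end{equation}
In particular $\en\geq\ee^\ell$. If $\en<\infty$, then
\begin{equation}\label{4.2}
u\leq\tfrac12\en\,\ee^{-X},\qquad \rho\log(2\rho/\en)-\rho\leq\sigma\leq-\rho\,\ell .
\end{equation}}

\pf Integrating $\mu$ against $\sin\pi t$ yields $\pi^2(f-f'')=\varpi$, with the positive measure
\[
\varpi(\dd X)=\pi u_0(X)\dd X+\int_0^1\sin\pi t\,\mu(\dd X,\dd t).
\]
Since $f$ is Lipschitz, it is the convolution of $\varpi$ with $\ee^{-|X|}/2\pi^2$. Hence
\[
2\pi\ee^Xf(X)=\frac1\pi\int\min\big(\ee^{X'},\ee^{2X-X'}\big)\,\varpi(\dd X'),
\]
and \eqref{4.1} follows by monotone convergence. Jensen's inequality gives $\en\geq\ee^\ell$.

A nonnegative concave function on $[0,1]$ lies above the tent function through any point of its graph. Together with $\sin\pi t\geq\pi\tau$ this yields $u\leq\pi f$, which is the first bound in \eqref{4.2}. The lower bound on $\sigma$ follows from $\sigma\geq-\rho X-u$ at $\ee^X=\en/2\rho$. The upper bound is convexity.\qedbox

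\stm{Lemma 4.3}{The functionals $\en$ and $-\ell$ are lower semicontinuous, and $\cK_K=\{\en\leq K,\ \ell\geq-K\}$ is compact.}

\pf For $0<t<1$, $u(X,t)$ is a supremum over interior points of $\Delta$, so Fatou's lemma applies to $\en$. Also $\sigma(0,0)$ is the supremum of $(\sigma(\epsilon p)-\epsilon\sigma(p))/(1-\epsilon)$ over $p\in\Delta^\circ$ and $0<\epsilon<1$.

By \eqref{4.2}, every sequence in $\cK_K$ has a subsequence converging in $\Delta^\circ$. The lower semicontinuous extension of the limit is a finite convex function on a polygon, hence continuous, and it vanishes for $\rho=0$. The inequality $\MA\geq\pi^2\dd s\,\dd t$ persists, because $\MA$ is weakly continuous.\qedbox

\stm{Lemma 4.4}{$\en(\sigma_N)=G$.}

\pf Let $\hat z=\ee^{X+\mathrm{i}\vartheta}$ and let $\hat w$ run through the $N^2$ roots of $\det(a+\hat zS_1+\hat wS_2)$. For a uniformly chosen root and uniform $\vartheta$, let $y(t)$ be the quantile function of $\log|\hat w|$. By Jensen's formula $R_N(X,Y)=\int_0^1\dd t\,\max(Y,y(t))$. Hence
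\begin{equation}\label{4.5}
u(X,t)=\int_t^1\dd t'\,\big(y(t')-X\big).
\end{equation}
The numbers $-\hat w/\hat z$ are the eigenvalues of $S_2^{-1}S_1+\hat z^{-1}S_2^{-1}a$. The first term is unitary. For each $N$-th root of unity $\zeta$ it has an eigenspace with orthogonal basis $\zeta^{x_1}\mathbf{1}(x_1+x_2=j)$, $j=1,\dots,N$. In this basis the compression of $S_2^{-1}a$ is the cyclic shift with weights $\bar a_j$. Its eigenvalues are $G$ times the $N$-th roots of unity.

By first order perturbation theory, at fixed $N$ and for $X\to\infty$, each root satisfies $\log|\hat w|-X=G\ee^{-X}\cos(\vartheta+\mathrm{const})+O(\ee^{-2X})$. Thus $y(t)-X=-G\ee^{-X}\cos\pi t+O(\ee^{-2X})$ and
\[
u=\pi^{-1}G\,\ee^{-X}\sin\pi t+O(\ee^{-2X}).
\]
The claim follows from Lemma 4.2.\qedbox

\section{Large deviations, free energy}
\label{sec5}

This section contains the proof of Theorem 2.1. We write $d$ for the distance to $\partial\Delta$ and use two facts on continuous convex functions on $\Delta$, see \cite[Chapter 1]{Gu} and \cite{Ha06}.

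\medskip\noindent
(M1) If $\sigma\leq\sigma'$ on $\partial\Delta$ and $\MA(\sigma)\geq\MA(\sigma')$, then $\sigma\leq\sigma'$.

\smallskip\noindent
(M2) Given a measure of finite mass $M$ and continuous boundary values which are convex on each side, the Dirichlet problem for $\MA$ has a solution. By (M1) and Aleksandrov's estimate it lies between $\Phi-C\sqrt{Md}$ and $\Phi$, where $\Phi$ is the convex envelope of the boundary values.

\medskip\noindent
By \eqref{3.1} and (M1), $\sigma_N$ is determined by the Casimirs $c$ and the areas $A$.

\medskip\noindent\textit{Reduction to action variables}. Since $N^2G\leq\sum_xa_x$, Chebyshev's inequality gives
\begin{equation}\label{5.1}
\mathbb{M}_N(\sigma_N\notin\cK_K)\leq\big(\ee^{-K/2}2^P\Gamma(P)\big)^{N^2}+\big(\ee^{-KP/2}\Gamma(P/2)\big)^{N^2}.
\end{equation}
This is exponential tightness.

On $\cK_K$ we have $\ee^{-K}\leq G\leq K$. Along a gauge orbit, with $\sum_j\gamma_j=0$,
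\[
\sum_xa_x=N^2G+NG\sum_j\big(\ee^{\gamma_j}-1-\gamma_j\big).
\]
Hence the integral of $\exp(-\sum_xa_x)$ over the orbit is $\exp(-N^2G+O(N\log N))$. For the lower bound restrict to $|\gamma_j|\leq1/N$, and for the upper bound drop one term of the sum. By Proposition 3.1 and Lemma 4.4, for $\mathcal{A}\subset\cK_K$,
\begin{equation}\label{5.2}
\mathbb{M}_N(\sigma_N\in\mathcal{A})=\ee^{O(N\log N)}\int_{\cE_{\mathrm{c}}}\dd c\int_{(0,\infty)^g}\dd A\;\mathbf{1}(\sigma_N\in\mathcal{A})\,\ee^{N^2[P\ell(\sigma_N)-\en(\sigma_N)]} .
\end{equation}
In the gauge with equal $\bar a_j$ one has $a_x\leq NK$. So the row and column averages of $\log a$ are at most $\log NK$, while their mean is at least $-K$. Therefore $c$ ranges over a set of volume at most $\ee^{O(N\log N)}$.

\medskip\noindent\textit{Upper bound}. Let $\mathcal{V}$ be the set of positive continuous functions on $\Delta^\circ$ which equal $d^3$ near the boundary. Since $|\nabla\sigma|\leq\mathrm{osc}(\sigma)/d$, we have $m(d\geq\delta)\leq\pi\,\mathrm{osc}(\sigma)^2/\delta^2$. Hence for $v\in\mathcal{V}$ the map $\sigma\mapsto\int v\,\dd m$ is finite and continuous on $\cK_K$. We claim that
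\begin{equation}\label{5.3}
\mathsf{S}(\sigma)=\inf_{v\in\mathcal{V}}\Big(\int v\,\dd m-\int_\Delta\dd s\,\dd t\,\log v\Big).
\end{equation}
One inequality is $1+\log m^\circ\leq vm^\circ-\log v$. For the other, take $v=d^3$ on $\{d<\delta\}$. On the remaining set take $v=1/m^\circ$ truncated to $[1/M,M]$, except that $v=1/M$ on a null set carrying the singular part of $m$. By Lusin's theorem this function can be approximated from within $\mathcal{V}$. Now let $M\to\infty$ and then $\delta\to0$.

By \eqref{5.3} and Lemma 4.3, $\cF_P$ is lower semicontinuous on $\cK_K$. For every $\beta\in\RR$,
\[
\int\dd A\;\mathbf{1}\Big(\int v\,\dd m_N\leq\beta\Big)\leq\ee^{N^2\beta}\prod_{k,l}v(k/N,l/N)^{-1}=\ee^{N^2(\beta-\int\log v+o(1))}.
\]
We insert this bound in \eqref{5.2}, with $\mathcal{A}$ a small neighborhood of $\sigma$ in $\cK_K$. Shrinking the neighborhood and optimizing over $v$ gives the exponent $-\cF_P(\sigma)$. By compactness of $\cK_K$ and \eqref{5.1}, the upper bound holds for all closed sets.

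\medskip\noindent\textit{Lower bound}. Let $\cF_P(\sigma)<\infty$. We have to show that every neighborhood of $\sigma$ has mass at least $\exp(-N^2\cF_P(\sigma)-o(N^2))$.

\smallskip\noindent
Step 1. We may assume that $\sigma$ has Lipschitz boundary values and that $\int\dd m/\rho<\infty$. Indeed, replace the boundary values by their linear interpolation on the grid of mesh $2^{-j}$, and on $\{d<1/j\}$ replace $m$ by $\min(m^\circ,\rho)\dd s\,\dd t$. Let $\sigma^j$ solve the resulting Dirichlet problem. By (M1) the $\sigma^j$ decrease and stay above $\sigma$. Their limit is continuous and has the same boundary values and Monge-Amp\`ere measure as $\sigma$, so it equals $\sigma$. Furthermore $\en(\sigma^j)\leq\en(\sigma)$ and $\ell(\sigma^j)=\ell(\sigma)$. Since $\log\min(m^\circ,\rho)$ is integrable, $\mathsf{S}(\sigma^j)\to\mathsf{S}(\sigma)$.

\smallskip\noindent
Step 2. We choose $c$ within distance $1/N$ of the point whose row and column averages of $\log a$ are the difference quotients of $\sigma(\cdot,0)$ and $\sigma(0,\cdot)$. This is a set of volume $\ee^{-O(N\log N)}$.

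Consider the cell $(\frac{k-1}N,\frac kN]\times(\frac{l-1}N,\frac lN]$. Let $N^{-2}\alpha_{kl}$ and $N^{-2}\alpha'_{kl}$ be its mass under the absolutely continuous and the singular part of $m$. We sample
\[
A_{kl}=\alpha'_{kl}+\alpha_{kl}E_{kl}
\]
with independent unit exponentials $E_{kl}$. On the cell $\rho\leq3\rho(k/N,l/N)$, and the integral of $m^\circ/\rho$ over a cell tends to $0$ uniformly. Hence, by Chebyshev's inequality, $m_N/\rho\to m/\rho$ in probability, weakly as finite measures on the closed triangle. Also $\sum E_{kl}=g+o(N^2)$ in probability.

Thus there are sets $B_N$ of probability at least $\frac12$ on which both convergences are uniform. On $B_N$ the probability density of $A$ equals $\exp(-\sum(1+\log\alpha_{kl})+o(N^2))$. By Jensen's inequality on each cell, the Lebesgue measure of $B_N$ is at least $\exp(N^2\mathsf{S}(\sigma)-o(N^2))$.

\smallskip\noindent
Step 3. Take any sequence of such $c$ and $A\in B_N$. By (M2) every limit point of $\sigma_N$ solves the same Dirichlet problem as $\sigma$. Hence $\sigma_N\to\sigma$, uniformly on $\Delta$, and $\ell(\sigma_N)\to\ell(\sigma)$. In view of \eqref{5.2} it remains to show that
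\begin{equation}\label{5.4}
\limsup_{N\to\infty}\en(\sigma_N)\leq\en(\sigma).
\end{equation}
The first term of \eqref{4.1} converges by bounded convergence. By Lemma 4.1 the second term equals
\[
\int_{\RR^2}\dd X\dd Y\,n_\infty(X,\partial_YR_N)\,\chi_N(X,Y).
\]
Since $\nabla\sigma_N\to\nabla\sigma$ a.e., $\chi_N\to\chi$ weak-$*$ in $L^\infty$. Also $\nabla R_N\to\nabla R$ a.e. So the integral over a box $[-M,M]^2$ converges to its counterpart for $\sigma$.

Outside the box, we go through the components of the complement of the amoeba according to their slope $(s,t)$. Those with $t\in\{0,1\}$ do not contribute, since $n_\infty$ vanishes there. There are none with $\rho=0$ and $0<t<1$, since $\sigma_N$ is linear on that side. On all others, $(X,Y)$ is a subgradient at $(s,t)$, and $\sigma_N(s+\rho,t)=0$ gives
\begin{equation}\label{5.5}
X\leq-\sigma_N(s,t)/\rho .
\end{equation}
If $s=0$, then \eqref{5.5} and the Lipschitz bound on the boundary values imply $X\leq C$ and $|Y|\leq C$. Together these components contribute at most $C\ee^{-M}$. If a hole leaves the box, its slope satisfies $d\leq C/M$, and on it $\ee^X\leq C\en(\sigma_N)/\rho$ by \eqref{5.5} and \eqref{4.2}. Altogether,
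\[
\en(\sigma_N)\leq\en(\sigma)+o(1)+C\ee^{-M}+C\,\en(\sigma_N)\int_{d\leq C/M}\frac{\dd m_N}{\rho}.
\]
The last integral tends to $0$ as $N\to\infty$ and then $M\to\infty$. Since $\en(\sigma_N)=G$ is finite, this term can be absorbed on the left, and \eqref{5.4} follows.

\medskip
By the lower bound and \eqref{5.1}, each sublevel set of $\cF_P$ lies in some $\cK_K$ and is therefore compact. The map $\sigma\mapsto\int V\dd\nu_\sigma$ is bounded and continuous, because gradients of converging convex functions converge a.e. Thus \eqref{2.11} follows from Varadhan's lemma \cite[Theorem 4.3.1]{DZ}.\qedbox

\section{Thermodynamic Bethe ansatz, density of states}
\label{sec6}

We turn to Theorem 2.2. Throughout, $V$ is smooth with compact support. We first construct an admissible $n$. A sum rule then bounds \eqref{2.11} from below by \eqref{2.14}, and the solution of \eqref{2.15} is shown to attain the bound.

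\stm{Lemma 6.1}{The TBA equation has an admissible solution.}

\pf We use sub- and supersolutions. Let $\mathcal{T}[n]$ be the left side of \eqref{1.2}, and note that $(\pi^2\partial_X^2+\partial_t^2)n_\infty=0$. For $n_+=n_\infty+K\tau$ one has $\partial_X^2\log n_+\leq\frac14$. Hence $\mathcal{T}[n_+]\leq-2K+\frac14+\|V_{XX}\|_\infty\leq0$ for large $K$.

Next choose $X_0$ such that $V=0$ for $X\geq X_0-2$, and set
\[
n_1=\ee^{k(X)-V}\sin\pi t,\qquad
\ee^{k(X)}=\begin{cases}2B^{-1}(X_0-X)^{-2},&X\leq X_0-2,\\ (2B)^{-1}\ee^{X-X_0+2},&X\geq X_0-2.\end{cases}
\]
The function $k$ is $C^1$. To the left of $X_0-2$ we have $0<k'\leq1$ and $k''=B\ee^k\leq\frac12$. Thus $\mathcal{T}[n_1]\geq(B-C_V)\ee^k$ with $C_V$ depending only on $V$, which is nonnegative for large $B$. To the right, $n_1=\epsilon n_\infty$ with a constant $\epsilon$, smaller than $1$ for large $B$, and $\mathcal{T}[n_1]=0$.

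Finally let $n_2=n_\infty-K\tau$. For large $K$ the set $\{n_2\geq n_1\}$ lies in $\{X>X_0\}$. On it $\partial_X^2\log n_2\geq-\epsilon^{-2}$, so that $\mathcal{T}[n_2]\geq2K-\epsilon^{-2}>0$. By Kato's inequality, applied in $X$ and in $t$, $n_-=\max(n_1,n_2)$ is a weak subsolution. For large $K$ also $n_-\leq n_+$.

On a compact rectangle inside the open strip consider
\[
\partial_X\big((\pi^2+1/\Pi n)\,n_X\big)+n_{tt}=-V_{XX},\qquad n=n_+\ \text{on the boundary},
\]
where $\Pi$ truncates to $[n_-,n_+]$. The equation is uniformly elliptic and has a weak solution by Schauder's fixed point theorem. Testing with $(n-n_+)_+$ and $(n_--n)_+$ shows $n_-\leq n\leq n_+$, so $n$ solves \eqref{1.2}. The De Giorgi and Schauder estimates \cite{GT} bound all derivatives locally, uniformly in the rectangle. A subsequential limit over growing rectangles is admissible.\qedbox

Now let $n$ be any admissible solution and $h=V+\pi^2n+\log n$. From \eqref{2.12}, with constants $c_0,C>0$,
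\begin{equation}\label{6.1}
\begin{gathered}
c_0n_\infty\leq n\leq C(1+\ee^X)\tau,\qquad |h-\pi^2n_\infty|+|\log n|\leq C(1+|X|+|\log\tau|),\\
|h|\leq C(\log|X|+|\log\tau|)\quad\text{for }X\leq-2 .
\end{gathered}
\end{equation}

We first show that $\Lambda$ is strictly convex. Test \eqref{1.2} in the variable $t$ with $(\omega_\delta-\epsilon)_+$, where $\omega_\delta(t)=\min(t(1-\delta)/\delta,1-t)$, and let $\epsilon\to0$. Since $n=O(\tau)$, the outcome is
\[
\partial_X^2\int_0^1\dd t\,\omega_\delta h=n(X,\delta)/\delta
\]
in the sense of distributions. By \eqref{2.12} the right side is locally bounded away from $0$, uniformly in $\delta\leq\frac12$. Letting $\delta\to0$ proves strict convexity. By \eqref{6.1}, $\Lambda(X)-PX\to\infty$ as $X\to\pm\infty$. Hence the minimizer $X_*$ exists and is unique.

\stm{Lemma 6.2 (sum rule)}{For every $\sigma\in\cK$ with $\en(\sigma)<\infty$,
\begin{equation}\label{6.2}
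\en(\sigma)=\int_0^1\dd s\,\Lambda\big(\partial_s\sigma(s,0)\big)+\int n\,\dd\mu-\int(V+\log n)\,\dd\nu_\sigma .
\end{equation}}

\pf Let $\phi(X)$ and $\eta(t)$ be smooth cutoff functions, compactly supported in $\RR$ and $(0,1)$. We use $\mu=-u_{tt}-\pi^2u_{XX}$, $u=\tilde u+(1-t)u_0$, and $h_{XX}+n_{tt}=0$. Integration by parts yields
\begin{multline}\label{6.3}
\int\phi\eta\,\big[n\,\dd\mu-(V+\log n)\dd\nu_\sigma\big]+\int\phi\eta\,(1-t)h\,\dd t\,u_0''(\dd X)\\
=\int\dd X\dd t\,\phi n\,(\eta''\tilde u+2\eta'\tilde u_t)+\int\dd X\dd t\,\eta h\,(\phi''\tilde u+2\phi'\tilde u_X).
\end{multline}
Let $\eta$ rise from $0$ to $1$ at distance between $\delta$ and $2\delta$ from the end points. There $n=O(\delta)$, and $|\tilde u_t|\leq\tilde u/\delta$ by concavity. Since $\tilde u\to0$ as $t\to0,1$, the first term on the right vanishes as $\delta\to0$.

Next let $\phi=1$ on $[-M,M]$. It rises from $0$ on $[-2M,-M]$, and it falls to $0$ on $[M,M+1]$ with a fixed profile. For $X\leq0$, $\tilde u$ is the difference of the bounded monotone functions $u+(1-t)X$ and $(1-t)(u_0+X)$. So $\int_{-\infty}^0\dd X|\tilde u_X|$ is bounded uniformly in $t$. By \eqref{6.1} the interval $[-2M,-M]$ contributes $O(M^{-1}\log M)$.

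On $[M,M+1]$ both $\tilde u$ and $\tilde u_X$ are $O(\ee^{-X})$, by \eqref{4.2} and convexity of $u$. Hence $h$ may be replaced by $\pi^2n_\infty$. With $\tilde f=f-u_0/\pi$ the contribution becomes
\[
\pi\int_M^{M+1}\dd X\,\ee^X(\phi''\tilde f+2\phi'\tilde f')=-\pi\int_M^{M+1}\dd X\,\ee^X\tilde f\,(\phi''+2\phi').
\]
By Lemma 4.2, $\ee^Xu_0\to0$ and $\ee^X\tilde f\to\en/2\pi$. The integral of $\phi''+2\phi'$ equals $-2$. Thus the right side of \eqref{6.3} tends to $\en(\sigma)$.

On the left side, the term with $\mu$ converges by monotone convergence. The other terms converge by dominated convergence and \eqref{6.1}. Indeed, $|X|+|\log\tau|$ is integrable for $\nu_\sigma$, because $\partial_s\sigma$ is integrable on $\Delta$. The measure $u_0''$ is the law of $\partial_s\sigma(s,0)$, so it integrates $|X|+\ee^X$.\qedbox

Since $\ell(\sigma)=\int_0^1\dd s\,\partial_s\sigma(s,0)$, the sum rule can be rewritten as
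\begin{multline}\label{6.4}
\cF_P(\sigma)+\int V\dd\nu_\sigma=\int_0^1\dd s\,\big[\Lambda(\partial_s\sigma)-P\partial_s\sigma\big]_{t=0}+\int n\,\dd(\mu-\mu^\circ)\\
+\int_\Delta\dd s\,\dd t\,\big[nm^\circ-1-\log(nm^\circ)\big],
\end{multline}
where in the last integral $n$ is evaluated at $(\partial_s\sigma,t)$. The last two terms are nonnegative. Hence the left side is at least $\Lambda(X_*)-PX_*$. Equality holds if and only if
\begin{equation}\label{6.5}
u_0=(X_*-X)_+,\qquad \mu=\mu^\circ,\qquad nm^\circ=1\ \text{a.e.}
\end{equation}

\stm{Lemma 6.3}{There is a $\sigma^*\in\cK$ with $\en(\sigma^*)<\infty$ which satisfies \eqref{6.5}. Its transform $u$ solves \eqref{2.15}, and $u_{XX}>0$ on the open strip.}

\pf Let $u_0=(X_*-X)_+$ and $q_M=\pi^2+1/(n+M^{-1})$ with $M>|X_*|+1$. On $[-M,M]\times[0,1]$ let $u$ solve $q_Mu_{XX}+u_{tt}=0$ with boundary values $(1-t)u_0$, see \cite[Theorem 6.13]{GT}.

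We show that $u$ is convex in $X$, by a variant of Korevaar's maximum principle \cite{Ko83}. For $X_1\leq X\leq X_2$ let $\mathcal{C}$ be the height of $u(X,t)$ above the chord of $u(\cdot,t)$ between $X_1$ and $X_2$. Suppose that $\mathcal{C}+\epsilon t^2$, $\epsilon>0$, attains its maximum at a point with $\mathcal{C}>0$. Then $0<t<1$ and $X_1<X<X_2$. Maximality in $X$ gives $u_{XX}(X,t)\leq0$, hence $u_{tt}(X,t)\geq0$. If $X_i$ is interior, maximality in $X_i$ shows that near $X_i$ the graph lies above the line of the chord. Then $u_{XX}(X_i,t)\geq0$ and $u_{tt}(X_i,t)\leq0$. If $X_i=\pm M$, then $u_{tt}(X_i,t)=0$. Altogether $\partial_t^2(\mathcal{C}+\epsilon t^2)>0$, a contradiction. Hence $\mathcal{C}\leq\epsilon$ everywhere, for every $\epsilon>0$.

It follows that $u$ is concave in $t$. Thus $\tilde u\geq0$, with equality at $X=\pm M$, and therefore $-(1-t)\leq u_X\leq0$. Moreover $\tilde u$ increases for $X<X_*$ and decreases for $X>X_*$. For $X\geq X_*-1$ we have $q_M\leq C/\tau$, and $\int\dd X\,u_{XX}\leq1$. Inverting $-\tilde u_{tt}=q_Mu_{XX}$ in the variable $t$ gives
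\[
\int_{X_*-1}^M\dd X\,\tilde u(X,t)\leq C\big(-t\log t-(1-t)\log(1-t)\big).
\]
Since $\tilde u$ is $1$-Lipschitz in $X$, it is therefore bounded and tends to $0$ as $t\to0,1$ and as $X\to\infty$, uniformly in $M$. A subsequential limit $M\to\infty$, again denoted by $u$, solves \eqref{2.15} and inherits these properties.

With $q=\pi^2+1/n$, the nonnegative function $v=qu_{XX}$ satisfies the linear elliptic equation $v_{XX}+(v/q)_{tt}=0$. It does not vanish identically, so $v>0$ by the strong maximum principle. We define
\[
\sigma^*(s,t)=\sup_X\big(-\rho X-u(X,t)\big).
\]
This function is finite, convex, and lower semicontinuous on $\Delta$, hence continuous. It vanishes for $\rho=0$, and its transform \eqref{2.7} is $u$. In $\Delta^\circ$ it is smooth with $\det D^2\sigma^*=-u_{tt}/u_{XX}=\pi^2+1/n$. Thus $\sigma^*\in\cK$ and $\mu=\nu_{\sigma^*}/n=\mu^\circ$. Finally, by \eqref{4.1} and \eqref{6.1},
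\[
\en(\sigma^*)=\ee^{X_*}+\int(n_\infty/n)\,\dd\nu_{\sigma^*}<\infty .
\]\qedbox

\noindent\textit{Proof of Theorem 2.2}. Theorem 2.1, \eqref{6.4}, and Lemma 6.3 prove \eqref{2.14}.

Let $\sigma$ be any minimizer in \eqref{2.11}. By \eqref{6.5} its transform solves \eqref{2.15} in the sense of distributions, and hence classically. The difference of two solutions as in (iii) is bounded, vanishes at $t=0,1$, and tends to $0$ as $X\to\infty$. On $\{X\leq M\}$ the maximum principle bounds its modulus by its supremum over $\{X=M\}$ plus the solution $\epsilon(M-X)$. Letting $\epsilon\to0$ and $M\to\infty$ shows that it vanishes. Hence \eqref{2.15} has only one such solution and $\sigma^*$ is the only minimizer.

The argument applies to every admissible $n$. Since $1/n=-u_{tt}/u_{XX}-\pi^2$ on the whole open strip, with $u$ the transform of $\sigma^*$, $n$ is unique. Lastly, under the GGE $\sigma_N$ satisfies a large deviation principle whose rate function has compact sublevel sets and vanishes only at $\sigma^*$. This gives the convergence in (iii).\qedbox

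The DOS has a direct spectral meaning. Let $(z_i,w_i)$ be the point of (H2) on the oval $(k,l)$. It is the analogue of a Dirichlet eigenvalue of the chain. The number $X_i=N^{-1}\log|z_i|$ is a subgradient of $\sigma_N(\cdot,l/N)$ at $k/N$. Since subgradients of converging convex functions converge a.e., the empirical measure $N^{-2}\sum_i\delta_{(X_i,l/N)}$ has the same limit $u_{XX}\,\dd X\dd t$ as $\nu_{\sigma_N}$.

\section{Conclusions}
\label{sec7}

The thermodynamics of the Toda chain has a counterpart in two dimensions, although we used neither a matrix model nor a scattering picture. Its origin is geometric. Phase space volume is Lebesgue measure in the areas of the holes of the amoeba, and these areas are the source term of a Monge-Amp\`ere equation. In the variables $(X,t)$ the measure $\nu_\sigma$ plays the role of the density of particles and $\mu$ that of the density of available states. The solution $n$ of the TBA equation is their ratio, the occupation number.

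We point out the limits of our results. They are static, and the charges $N^2\int V\dd\nu_{\sigma_N}$ are extensive but not defined as sums of local terms. Uniqueness of the minimizer is established only for smooth $V$ of compact support. Only the honeycomb graph has been treated, although we expect the entropy \eqref{2.10} to apply to the other Goncharov-Kenyon systems, with $\Delta$ replaced by their Newton polygon. It would be of interest to construct the GGE as a measure on the infinite lattice and to find out whether a slowly varying surface tension obeys closed hydrodynamic equations.

\appendix
\section{Appendix: canonical coordinates}
\label{secA}

For functions of $r$ let $\{f,f'\}=\langle J\nabla f,\nabla f'\rangle$. We prove that, wherever the spectral curve is smooth,
\begin{equation}\label{A.1}
\{\log|z_i|,\log|w_j|\}=-\delta_{ij},\qquad\{\log|z_i|,\log|z_j|\}=\{\log|w_i|,\log|w_j|\}=0 .
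\end{equation}

\noindent\textit{Flows}. A flow is a triple $\omega=(\omega_0,\omega_1,\omega_2)$ of functions on $\mathbb{Z}^2$ such that
\[
\omega_0(x)+\omega_1(x)+\omega_2(x)=0,\qquad \omega_0(x)+\omega_1(x-e_1)+\omega_2(x-e_2)=0 .
\]
For quasi-periodic flows $\omega,\omega'$ with reciprocal multipliers we define, summing over a period cell,
\begin{align*}
W(\omega,\omega')&=\sum_x\big[\omega_1(x)\omega_2'(x)-\omega_2(x)\omega_1'(x)\big],\\
B(\omega,\omega')&=\sum_x\big[\omega_1(x-e_1)\omega_2'(x-e_2)-\omega_2(x-e_2)\omega_1'(x-e_1)\big].
\end{align*}
In a complex Fourier mode $(\xi_1,\xi_2)\neq(1,1)$, every flow is a multiple of
\[
(\xi_2^{-1}-\xi_1^{-1},\ 1-\xi_2^{-1},\ \xi_1^{-1}-1)\,\xi_1^{x_1}\xi_2^{x_2}.
\]
Pairing this flow with the one for the reciprocal mode gives
\[
W=-B=N^2(1-\xi_1)(1-\xi_2)(\xi_2^{-1}-\xi_1^{-1}).
\]
Hence $W+B=0$ whenever the multipliers differ from $(1,1)$. For periodic flows the constant mode has to be added. With the fluxes $\bar\omega_k=N^{-1}\sum_x\omega_k(x)$ and $\bar\omega\wedge\bar\omega'=\bar\omega_1\bar\omega_2'-\bar\omega_2\bar\omega_1'$, one obtains
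\begin{equation}\label{A.2}
W=\langle J\omega_0,\omega_0'\rangle+\bar\omega\wedge\bar\omega',\qquad B=-\langle J\omega_0,\omega_0'\rangle+\bar\omega\wedge\bar\omega' .
\end{equation}

\noindent\textit{Gradients}. Let $(z,w)$ be one of the points in (H2) and $\psi$ its null vector, so that $\psi=0$ on $N\mathbb{Z}^2$. Restricted to vectors vanishing at $0$, $L(z,w)$ has rank $N^2-2$. Hence the functions $\varphi$ with multipliers $(1/z,1/w)$ and with $L^{\mathrm{T}}\varphi=0$ off $N\mathbb{Z}^2$ form a two-dimensional space. Each of them defines a periodic flow $\omega=[\varphi,\psi]$ by
\[
\omega_0(x)=\varphi(x)a_x\psi(x),\qquad\omega_k(x)=\varphi(x)\psi(x+e_k),\quad k=1,2 .
\]
We vary the equations $L(z,w)\psi=0$, $\psi(0)=0$ and pair with $\varphi$. The result is
\begin{equation}\label{A.3}
\langle\omega_0,\delta r\rangle=\bar\omega_1\,\delta\log|z|+\bar\omega_2\,\delta\log|w| .
\end{equation}
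The map $\varphi\mapsto(\bar\omega_1,\bar\omega_2)$ is invertible. Otherwise the linearized equations would have a solution with $\delta r=0$ and $(\delta z,\delta w)\neq0$. Then $\psi(0)$ would have a double zero on the curve, contrary to (H2). Thus $(z,w)$ depends smoothly on $r$, and $\nabla\log|z|$ and $\nabla\log|w|$ are the components $\omega_0$ of the flows with fluxes $(1,0)$ and $(0,1)$.

\medskip\noindent\textit{Brackets}. Let $\omega=[\varphi,\psi]$ and $\omega'=[\varphi',\psi']$. If both belong to the same point, then $\psi'=\psi$ and $W(\omega,\omega')$ vanishes term by term. By \eqref{A.2}, $\langle J\omega_0,\omega_0'\rangle=-\bar\omega\wedge\bar\omega'$. This is \eqref{A.1} for $i=j$.

Suppose they belong to different points. Both $\psi$ and $\psi'$ vanish on $N\mathbb{Z}^2$, so $\hat\omega=[\varphi,\psi']$ and $\hat\omega'=[\varphi',\psi]$ are flows as well. Their multipliers are reciprocal and differ from $(1,1)$. Term by term,
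\[
W(\hat\omega,\hat\omega')=-W(\omega,\omega'),\qquad B(\hat\omega,\hat\omega')=B(\omega,\omega').
\]
Since $W+B=0$ for $\hat\omega,\hat\omega'$, we conclude that $W(\omega,\omega')=B(\omega,\omega')$. By \eqref{A.2}, $\langle J\omega_0,\omega_0'\rangle=0$. This is \eqref{A.1} for $i\neq j$.\qedbox

\end{document}
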